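# Instance-specific accuracy at radius $\sqrt{d\log N}$ via soft-maximum inverse sensitivity mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse sensitivity mechanism of Asi and Duchi releases a $d$-dimensional statistic with error bounded by its local modulus of continuity at a radius of about $d/\varepsilon$ changed records. We give an $(\varepsilon,\delta)$-differentially private mechanism that keeps this guarantee and also meets any $N$ prescribed convex accuracy tests at radius $\widetilde O(\sqrt{d\log N}/\varepsilon)$. The statistic can be any function with bounded range. As consequences, the Euclidean error on every set of $k$ coordinates is controlled at radius $\widetilde O(\sqrt{dk}/\varepsilon)$, and the radius for the spectral error of an $m\times m$ matrix falls from $m^2/\varepsilon$ to $\widetilde O(m^{3/2}/\varepsilon)$. A lower bound valid in every norm shows that both radii are optimal up to logarithmic factors. It also determines the optimal radius for all symmetric and unitarily invariant norms, up to logarithmic factors in radius and error.

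## 1 Introduction

We consider private release of a statistic $f(x)\in\mathbb R^d$ with accuracy that adapts to the dataset $x$. A natural target is an error no larger than the change that $K$ altered records could cause in $f(x)$. We call $K$ the *radius* of the guarantee. A smaller radius gives a stronger bound on every dataset. When $f$ is a robust estimator, the radius is the number of corruptions it must tolerate for the guarantee to be useful.

The main upper bound of Asi and Duchi [2] achieves radius $d/\varepsilon$, up to a logarithm, in the Euclidean norm. Later work extended it to every norm and, under approximate privacy, removed its dependence on the range of $f$ [4, 12]. In these results the radius remains linear in $d$. Under pure privacy, packing arguments make this unavoidable in every norm [11].

Under approximate privacy the geometry of the error matters. For instance, releasing coordinates separately controls the $\ell_\infty$ error at radius about $\sqrt d/\varepsilon$. We show that the general rate is the geometric mean of the dimension and the logarithm of the number of tests used to measure the error.

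### 1.1 Preliminaries

Let $f:\mathcal X^n\to\mathbb R^d$ have bounded range, and let $\mathcal T$ be the closed convex hull of that range. Densities on $\mathcal T$ are relative to Lebesgue measure on its affine hull. Datasets are neighbors if their Hamming distance $d_{\rm ham}$ is at most one.

**Definition 1.1.** A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(M(x)\in S)\le e^\varepsilon\mathbb P(M(x')\in S)+\delta$ for all neighbors $x,x'$ and all measurable $S$.

For a norm that will be clear from context, the local modulus of continuity is
$$\omega_f(x;K)=\sup\{\|f(y)-f(x)\|:d_{\rm ham}(x,y)\le K\}.$$

#### 1.1.1 The inverse sensitivity mechanism

The mechanism $M_{\rm inv}$ of [2, 3] is an exponential mechanism [16]. It scores $t$ by the number of records that must change to bring $f$ within $\rho$ of $t$, and it is $(\varepsilon,0)$-DP. For a range of Euclidean diameter $D$, Theorem 2 of [2] states
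$$\mathbb P\big(\|M_{\rm inv}(x)-f(x)\|_2\ge\omega_f(x;K)+\rho\big)\le e^{-K\varepsilon/2}(D/\rho)^d. \tag{1}$$
Its radius is thus of order $d\log(D/\rho)/\varepsilon$.

**Notation** Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $0<\rho\le D$. We write
$$L=\log(2/\delta),\qquad H=\log(eD/\rho),\qquad z_+=\max(z,0).$$
The letters $c,C$ denote positive universal constants. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $L$, $H$ and $\log(ed/\varepsilon)$. The dual norm is $\|\cdot\|_*$, with unit ball $B_*$.

### 1.2 Contributions

**Soft-maximum inverse sensitivity mechanisms** Theorem 1 gives one mechanism with two simultaneous guarantees. For every convex test it has radius $O(H(d+L)/\varepsilon)$, which is the radius of (1) up to a constant when $\delta\ge e^{-d}$. For any $N$ tests named in advance it has radius $\widetilde O(\sqrt{d\log N}/\varepsilon)$. Each test is charged only its own local variation, with leading constant one.

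**Lower bounds** Theorem 2 bounds the radius from below in every norm. The bound depends on how many linear functionals are needed to approximate the norm of a Gaussian vector. It concerns guarantees that hold for all $f$; particular functions may admit better mechanisms.

**Applications** Section 4 gives the following values of $\varepsilon K$, with logarithmic factors omitted.

| Error | Radius from [2, 4, 12] | This paper, upper and lower bounds |
|---|---|---|
| Euclidean, on every set of $k$ coordinates | $d$ | $\sqrt{dk}$ |
| Spectral norm, $m\times m$ matrices | $m^2$ | $m^{3/2}$ |

Section 4.3 treats all symmetric and unitarily invariant norms. The case $k=d$ shows that, for the full Euclidean error, the radius in (1) is optimal up to logarithms even under approximate privacy.

### 1.3 Related work

Asi, Ullman and Zakynthinou [4] and Hopkins et al. [12] use inverse sensitivity to make robust estimators private. The range-free version in [4] builds on the restricted exponential mechanism [6]. Afzali, Ashtiani and Smith [1] release a point in the convex hull of the values of $f$ on nearby *subsets* of the data. For this stronger requirement they use about $d^{5/2}/\varepsilon$ deletions, by way of private quasi-concave optimization [5].

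For $N$ counting queries on a histogram with $d$ cells, error of order $\sqrt{d\log N}/\varepsilon$ is classical [23]. The exponent $m^{3/2}$ is known for Gaussian covariance estimation in spectral norm [14, 15]. Those results use the structure of a particular statistic, whereas ours holds for arbitrary $f$.

Several of our ingredients have precedents. Slowly varying noise scales come from smooth sensitivity [20], and smoothing a maximum by log-sum-exp is standard [19]. So is deriving privacy from a moment of the likelihood ratio [18]. Minami et al. [17] and Gopi, Lee and Liu [9] prove approximate privacy of Gibbs distributions from strong convexity. Our potential need not be strongly convex, and we use Prékopa's theorem [22] instead. The lower bound builds on random linear queries [7, 11] and the correlation argument of tracing attacks [8].

## 2 Soft-maximum inverse sensitivity mechanisms

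A *test* is a continuous convex function $\phi:\mathcal T\to\mathbb R$ with $\max\phi-\min\phi\le D$. Let $\mathcal F_0$ be the set of all tests. The mechanism assigns a stable threshold and width to each test, and then samples a point that nearly respects all the thresholds.

### 2.1 Thresholds from scalar inverse sensitivities

Let $h:\mathcal X^n\to[h_-,h_-+D]$ and $K>0$. Put $r=\rho/5$ and $\lambda=16H/K$, and define a one-sided, Lipschitz inverse sensitivity
$$\mathsf{len}(x;z)=\inf_y\Big\{d_{\rm ham}(x,y)+\frac Kr\,(z-h(y))_+\Big\}.$$
Let $\xi_x$ have density proportional to $\exp(-\lambda|\mathsf{len}(x;z)-K/2|)$ on $I=[h_-,h_-+D+r]$. The threshold and width are
$$b(x)=\mathbb E\xi_x+r,\qquad w(x)=\mathbb E(\xi_x-\mathbb E\xi_x)_++r. \tag{2}$$
These numbers are never released.

**Lemma 2.1.** *Suppose $\theta:=192H/K\le1$. For every $x$,*
$$h(x)\le b(x),\qquad b(x)+w(x)\le\sup_{d_{\rm ham}(x,y)\le K}h(y)+\rho.$$
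*For neighbors $x,x'$, both $|b(x')-b(x)|$ and $|w(x')-w(x)|$ are at most $\theta w(x)$.*

### 2.2 Combining the tests

**Algorithm 1: Soft-maximum inverse sensitivity**

Input: a dataset $x$ and public, finite, nonempty families of tests $\mathcal F_1,\dots,\mathcal F_J$.

1. Set $\beta=4(d+L)$ and $\theta_0=\varepsilon/(200\beta)$. For $j\ge1$, set $\eta_j=2\log(e|\mathcal F_j|)$ and $\theta_j=\varepsilon/(70\sqrt{J\beta L\eta_j})$. For $j\ge0$, set $K_j=192H/\theta_j$.
2. For $0\le j\le J$ and $\phi\in\mathcal F_j$, compute (2) with $h=\phi\circ f$, $h_-=\min\phi$ and $K=K_j$. Define
$$\psi_{j,\phi}(t)=\frac{(\phi(t)-b_{j,\phi}(x))_+^2}{w_{j,\phi}(x)^2}.$$
3. Define
$$\Psi_0=\sup_{\phi\in\mathcal F_0}\psi_{0,\phi},\qquad \Psi_j=\frac1{\eta_j}\log\Big(\frac1{|\mathcal F_j|}\sum_{\phi\in\mathcal F_j}e^{\eta_j\psi_{j,\phi}}\Big)\quad(j\ge1).$$
4. Return a point of $\mathcal T$ with density proportional to $e^{-V}$, where $V=\beta\sum_{j=0}^J\Psi_j$.

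The density is log-concave and involves only inverse sensitivities of real-valued functions. We make no claim about running time.

The usual analysis of the exponential mechanism bounds the change in $V$ between neighbors. It would require $\theta_j\lesssim\varepsilon/d$. We instead join the two potentials by a path that is jointly convex in the output and the path parameter. The next lemma shows that only a *second difference* along this path must then be small.

**Lemma 2.2.** *Let $a\ge1$, and let $V:\mathcal T\times[-a,1]\to\mathbb R$ be bounded, Borel and jointly convex. Let $\pi_\tau$ have density proportional to $e^{-V(\cdot,\tau)}$. Suppose that, for all $t$ in a Borel set $E$,*
$$V(t,-a)+aV(t,1)-(1+a)V(t,0)\le a\varepsilon/2. \tag{3}$$
*Then $\pi_0(S)\le e^\varepsilon\pi_1(S)+\pi_0(E^c)+e^{-a\varepsilon/2}$ for every Borel $S$.*

The curvature of $\beta\Psi_j$ along our path is $O(\beta\eta_j\theta_j^2)$. This is where $\sqrt{d\log N}$ comes from.

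#### 2.2.1 Utility guarantees for vector-valued functions

**Theorem 1.** *For every $f$ with bounded range, Algorithm 1 is $(\varepsilon,\delta)$-DP. For every $x$, with probability at least $1-\delta$, its output satisfies*
$$\phi(M(x))\le\sup_{d_{\rm ham}(x,y)\le K_j}\phi(f(y))+\rho\qquad\text{for all }0\le j\le J\text{ and all }\phi\in\mathcal F_j,$$
*where*
$$K_0\le\frac{CH(d+L)}\varepsilon,\qquad K_j\le\frac{CH}\varepsilon\sqrt{J(d+L)L\log(e|\mathcal F_j|)}\quad(j\ge1).$$

Suppose the range has diameter at most $D$ in a norm $\|\cdot\|$. Then $t\mapsto\|t-f(x)\|$ belongs to $\mathcal F_0$, so $\|M(x)-f(x)\|\le\omega_f(x;K_0)+\rho$, as in (1).

To use the smaller radii, write $\|v\|_U=\max_{u\in U}|\langle u,v\rangle|$ for finite nonempty $U\subset B_*$, and define
$$s(R)=\min\{\log(e|U|):\|v\|\le R\|v\|_U\text{ for all }v\}.$$
Taking $J=1$ and the tests $\pm\langle u,\cdot\rangle$, $u\in U$, gives the following.

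**Corollary 2.1.** *Let the range of $f$ have diameter at most $D$ in any norm, and let $s(R)<\infty$. There is an $(\varepsilon,\delta)$-DP mechanism such that, for every $x$, with probability at least $1-\delta$,*
$$\|M(x)-f(x)\|\le R\big(\omega_f(x;K)+\rho\big),\qquad K=\frac{CH}\varepsilon\sqrt{(d+L)L\,s(R)}.$$

A $1/2$-net of $B_*$ in the dual norm shows that $s(2)\le1+d\log5\le3d$. The linear radius is therefore the worst case over norms.

## 3 Lower bounds for vector-valued functions

The lower bound uses an average-case version of $s(R)$. For $g\sim\mathcal N(0,I_d)$, put
$$G=\mathbb E\|g\|,\qquad G_*=\mathbb E\|g\|_*,\qquad \mu=2GG_*/d,$$
$$\bar s(R)=\min\{\log(e|U|):U\subset B_*,\ G\le R\,\mathbb E\|g\|_U\}.$$
Clearly $1\le\bar s(R)\le s(R)$. By Cauchy–Schwarz, $GG_*\ge(\mathbb E\|g\|_2)^2\ge2d/\pi$, so $\mu\ge1$. Every norm has $\mu\le C\log(ed)$ after a linear change of coordinates [21, Ch. 3]. In the applications we bound $\mu$ directly.

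**Theorem 2.** *There are universal $c,C>0$ with the following property. Fix any norm on $\mathbb R^d$, with $d\ge C$. Let $\varepsilon\le c$, $\delta\le\varepsilon^2$ and $R\ge1$, and let $K$ be a positive integer with*
$$K\le\frac{c}{(\mu R)^2\,\varepsilon}\sqrt{\frac{d\,\bar s(C\mu R)}{\log(ed/\varepsilon)}}. \tag{4}$$
*Then there are $n$, $D>0$ and $f:\{\pm1\}^n\to\mathbb R^d$, with range of diameter at most $D$, such that every $(\varepsilon,\delta)$-DP mechanism has a dataset $x$ with*
$$\mathbb P\Big(\|M(x)-f(x)\|>R\,\omega_f(x;K)+\frac D{C\mu}\Big)>\frac1{100}.$$

The additive term is large, so the obstruction does not come from a demand for high precision. If $\|v\|\le\|v\|_2$ for all $v$, then $\mathbb E\|g\|_U\le\sqrt{2\log(2|U|)}$. This gives the convenient estimate
$$\bar s(R)\ge G^2/(2R^2). \tag{5}$$

## 4 Applications

In the first two applications, "necessary" refers to a guarantee that holds for all $f$ and $x$ with probability $0.99$. The parameters $d,\varepsilon,\delta$ are as in Theorem 2, and it suffices to take $D/\rho$ polynomial in $d$.

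### 4.1 Euclidean error on subsets of coordinates

An analyst may use only part of a released vector, and may choose that part after seeing the release. Write $f_S$ for the restriction of $f$ to the coordinates in $S$.

**Proposition 4.1.** *Let the range of $f$ have Euclidean diameter at most $D$. There is an $(\varepsilon,\delta)$-DP mechanism such that, for every $x$, with probability at least $1-\delta$,*
$$\|M(x)_S-f_S(x)\|_2\le\omega_{f_S}(x;K(|S|))+\rho\qquad\text{for all nonempty }S\subseteq[d],$$
*where*
$$K(k)=\frac{CH}\varepsilon\min\Big\{d+L,\ \sqrt{k(d+L)L\log(ed)\log(edD/\rho)}\Big\}.$$
*For each $k$, radius $\widetilde\Omega(\sqrt{dk}/\varepsilon)$ is necessary for the sets of size $k$, even if the modulus is multiplied by a constant.*

The bound (1) corresponds to the single set $S=[d]$.

### 4.2 Matrices in spectral norm

**Proposition 4.2.** *Let $f$ take values in $\mathbb R^{m\times m}$, with range of spectral diameter at most $D$. Put $K=CH^{3/2}\sqrt{m(m^2+L)L}/\varepsilon$. There is an $(\varepsilon,\delta)$-DP mechanism such that, for every $x$, with probability at least $1-\delta$,*
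$$u^\top M(x)v\le\sup_{d_{\rm ham}(x,y)\le K}u^\top f(y)v+\rho\qquad\text{for all unit vectors }u,v.$$
*In particular, $\|M(x)-f(x)\|_{\rm op}\le\omega_f(x;K)+\rho$. For this last bound, radius $\Omega\big(m^{3/2}/(\varepsilon\sqrt{\log(em/\varepsilon)})\big)$ is necessary, even if the modulus is multiplied by a constant.*

For symmetric $f$ the guarantee preserves the Loewner order. If $A\preceq f(y)\preceq B$ for all $y$ within distance $K$ of $x$, then $A-\rho I\preceq M(x)\preceq B+\rho I$.

Likewise, any bounded matrix estimator that tolerates a constant fraction of corruptions can be made private, at additional spectral error $\rho$, once $n\ge\widetilde O(m^{3/2}/\varepsilon)$. The general transformation of [4] requires $n$ of order $m^2/\varepsilon$.

### 4.3 Symmetric and unitarily invariant norms

We treat two cases together:

- A norm on $\mathbb R^d$ invariant under permutations and sign changes. Put $m=d$ and $q=\log(ed)$.
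- A norm on $\mathbb R^{m\times m}$ that depends only on singular values. Put $d=m^2$ and $q=m$.

Let $\Phi(k)$ be the norm of an element with $k$ coordinates, or singular values, equal to one and the rest zero. Define
$$k(R)=\min\{k\ge1:\Phi(k)\ge\Phi(m)/R\},\qquad \ell=\log(ed).$$

**Proposition 4.3.** *In both cases $\mu\le C\ell$, and for every $R\ge1$,*
$$s(CR\ell)\le Cq\,k(R),\qquad \bar s(R)\ge\frac{c\,q\,k(CR\ell)}{(R\ell)^2}.$$

By Corollary 2.1, radius $\widetilde O(\sqrt{dq\,k(R)}/\varepsilon)$ suffices for error factor $CR\ell$. By Theorem 2, error factor $R$ requires radius $\widetilde\Omega\big(\sqrt{dq\,k(CR\ell^2)}/(R^3\varepsilon)\big)$. For polylogarithmic $R$, these bounds agree up to logarithmic factors in radius and error.

For example, the sum of the $k$ largest singular values has radius $m^{3/2}\sqrt k/\varepsilon$ in this sense. The $\ell_p$ and Schatten-$p$ norms with fixed $p<\infty$ have radius $d/\varepsilon$.

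**Comparison with iterative selection** Another way to meet $N$ tests is to select a violated test privately and update a public hypothesis, as in query release and private linear programming [10, 13]. Each selection costs $\log N$, and composing about $d$ rounds leads to a radius of about $\sqrt d\log N/\varepsilon$. For the spectral norm this is again $m^2/\varepsilon$. Algorithm 1 never reveals which tests are close to being violated, and saves a factor $\sqrt{\log N}$.

We have not optimized the logarithmic factors. For norms without symmetry, the gap between $s$ and $\bar s$ remains.

# Appendix

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

Write $h_K=\sup_{d_{\rm ham}(x,y)\le K}h(y)$ and $B=[h(x),h_K+r]\subseteq I$. The function $\mathsf{len}(x;\cdot)$ is nondecreasing and $(K/r)$-Lipschitz, and it vanishes for $z\le h(x)$. It is at least $K$ for $z\ge h_K+r$, because each $y$ then has either $d_{\rm ham}(x,y)>K$ or $z-h(y)\ge r$.

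Consequently $|\mathsf{len}-K/2|\le K/8$ on a subinterval of $B$ of length at least $r/4$, while $|\mathsf{len}-K/2|\ge K/2$ outside $B$. Since $|I|/r\le6D/\rho$,
$$\mathbb E\operatorname{dist}(\xi_x,B)\le\frac{4|I|^2}{r}e^{-3\lambda K/8}\le144\,r\,(D/\rho)^2e^{-6H}\le r.$$
Thus $\mathbb E\xi_x\ge h(x)-r$, which gives $b(x)\ge h(x)$. If $\tilde\xi_x$ is an independent copy of $\xi_x$, Jensen's inequality gives
$$b(x)+w(x)=\mathbb E\max(\xi_x,\mathbb E\xi_x)+2r\le\mathbb E\max(\xi_x,\tilde\xi_x)+2r\le h_K+5r.$$

Now let $x'$ be a neighbor of $x$. We have $|\mathsf{len}(x;z)-\mathsf{len}(x';z)|\le1$. The density $p$ of $\xi_{x'}$ with respect to the law of $\xi_x$ therefore lies in $[e^{-2\lambda},e^{2\lambda}]$. As $\lambda=\theta/12\le1/12$, we get $|p-1|\le4\lambda$.

Put $\bar z=\mathbb E\xi_x$. Then $\mathbb E|\xi_x-\bar z|=2\mathbb E(\xi_x-\bar z)_+\le2w(x)$, so
$$|b(x')-b(x)|=\big|\mathbb E[(p(\xi_x)-1)(\xi_x-\bar z)]\big|\le8\lambda w(x).$$
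Since $z\mapsto z_+$ is 1-Lipschitz,
$$|w(x')-w(x)|\le|b(x')-b(x)|+\big|\mathbb E[(p(\xi_x)-1)(\xi_x-\bar z)_+]\big|\le12\lambda w(x)=\theta w(x).\qquad\square$$

### A.2 Proof of Lemma 2.2

Prékopa's theorem [22] says that a marginal of a log-concave function is log-concave. Hence $Z(\tau)=\int_{\mathcal T}e^{-V(t,\tau)}dt$ is log-concave on $[-a,1]$. Writing $0=\frac1{1+a}(-a)+\frac a{1+a}$, we obtain $Z(0)^{1+a}\ge Z(-a)Z(1)^a$. By (3),
$$\int_E\Big(\frac{\pi_0}{\pi_1}\Big)^a\pi_0\,dt=\frac{Z(1)^a}{Z(0)^{1+a}}\int_Ee^{aV(t,1)-(1+a)V(t,0)}dt\le e^{a\varepsilon/2}\frac{Z(1)^aZ(-a)}{Z(0)^{1+a}}\le e^{a\varepsilon/2}.$$
Markov's inequality gives $\pi_0(E\cap\{\pi_0>e^\varepsilon\pi_1\})\le e^{-a\varepsilon/2}$. Outside this set and $E^c$ we have $\pi_0\le e^\varepsilon\pi_1$, which proves the claim. $\square$

### A.3 Proof of Theorem 1

The bounds on $K_j$ follow from step 1 of the algorithm. Every $\psi_{j,\phi}$ is continuous, convex and at most $(5D/\rho)^2$. So $V$ is bounded, convex and lower semicontinuous, and the output distribution is well defined. Fix $x$ and consider the closed set
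$$E=\{t\in\mathcal T:\phi(t)\le b_{j,\phi}(x)+w_{j,\phi}(x)\text{ for all }j\text{ and all }\phi\in\mathcal F_j\}.$$

**Utility.** By Lemma 2.1, every point of $E$ satisfies the claimed inequalities. The same lemma shows that every $\psi_{j,\phi}$ vanishes at $f(x)$, so $V(f(x))=0$.

Convexity now gives $V((t+f(x))/2)\le V(t)/2$. Integrating over $(\mathcal T+f(x))/2\subseteq\mathcal T$ yields
$$\int_{\mathcal T}e^{-V}\ge2^{-d}\int_{\mathcal T}e^{-V/2},\qquad\text{that is,}\qquad\mathbb E\,e^{V(M(x))/2}\le2^d.$$
For each $j$ we have $\Psi_j\ge0$ and $\Psi_j\ge\sup_\phi\psi_{j,\phi}-1/2$. Outside $E$ some $\psi_{j,\phi}$ exceeds one, so $V>\beta/2$ there. Therefore
$$\mathbb P(M(x)\notin E)\le2^de^{-\beta/4}\le\delta/2. \tag{6}$$

**A jointly convex path.** Let $x'$ be a neighbor of $x$, and set $a=2L/\varepsilon\ge1$. Since $\beta\ge4L$, we have $a\theta_j\le1/6$ for all $j$. For each pair $(j,\phi)$ and each $\tau\in[-a,1]$, define
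$$b_\tau=(1-\tau)b(x)+\tau b(x'),\qquad v_\tau=(1-\tau)w(x)^2+\tau w(x')^2,\qquad\psi(t,\tau)=\frac{(\phi(t)-b_\tau)_+^2}{v_\tau}.$$
Write $w=w(x)$ and $\theta=\theta_j$, and use dots for derivatives in $\tau$. Lemma 2.1 gives $|\dot b|\le\theta w$ and $|\dot v|\le3\theta w^2$. Hence $|b_\tau-b_0|\le w/6$ and $v_\tau\ge w^2/2$ throughout the interval.

The map $(z,v)\mapsto z_+^2/v$ is convex on $\mathbb R\times(0,\infty)$ and nondecreasing in $z$. The function $\phi(t)-b_\tau$ is jointly convex, and $v_\tau$ is affine. Thus $\psi$ is jointly convex in $(t,\tau)$.

Build $\Psi_j(t,\tau)$ and $V(t,\tau)$ from these functions as in Algorithm 1. Suprema, log-sum-exp and sums preserve convexity, so $V$ is jointly convex. It is also bounded and lower semicontinuous. The resulting distributions $\pi_0$ and $\pi_1$ are the laws of $M(x)$ and $M(x')$.

**The second difference.** Fix $t\in E$, and put $z_\tau=(\phi(t)-b_\tau)_+\le7w/6$. As a function of $\tau$, $\psi$ has a Lipschitz derivative, and
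$$|\dot\psi|\le\frac{2z_\tau|\dot b|}{v_\tau}+\frac{z_\tau^2|\dot v|}{v_\tau^2}\le\frac{14}3\theta+\frac{49}3\theta=21\theta.$$
For almost every $\tau$,
$$\ddot\psi=\frac2{v_\tau}\Big(\dot b+\frac{z_\tau\dot v}{v_\tau}\Big)^2\mathbf 1\{z_\tau>0\}\le256\theta^2.$$

For $j\ge1$, let $P$ be the distribution on $\mathcal F_j$ proportional to $e^{\eta_j\psi_{j,\phi}(t,\tau)}$. Since $\eta_j\ge2$, almost everywhere
$$\ddot\Psi_j=\mathbb E_P\ddot\psi+\eta_j\operatorname{Var}_P(\dot\psi)\le(256+441\eta_j)\theta_j^2\le600\eta_j\theta_j^2.$$
So $F(\tau)=\beta\sum_{j\ge1}\Psi_j(t,\tau)$ has a Lipschitz derivative and satisfies $\ddot F\le\kappa:=\varepsilon^2/(8L)$ almost everywhere. Concavity of $F(\tau)-\kappa\tau^2/2$ gives
$$F(-a)+aF(1)-(1+a)F(0)\le\frac{\kappa a(a+1)}2\le\kappa a^2=\frac{a\varepsilon}4.$$
The remaining term $\beta\Psi_0(t,\cdot)$ is $21\beta\theta_0$-Lipschitz. It contributes at most $42a\beta\theta_0\le a\varepsilon/4$ to the left side of (3).

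Thus (3) holds on $E$. Lemma 2.2 and (6) give
$$\pi_0(S)\le e^\varepsilon\pi_1(S)+\delta/2+e^{-L}=e^\varepsilon\pi_1(S)+\delta.$$
The ordered pair $(x,x')$ was arbitrary, so the mechanism is $(\varepsilon,\delta)$-DP. $\square$

## B Proofs of Section 3 (lower bounds)

For a bounded subset $T$ of a Euclidean space, let $\mathsf w(T)=\mathbb E\sup_{u\in T}\langle u,g\rangle$ and $\operatorname{rad}(T)=\sup_{u\in T}\|u\|_2$. We use two standard results [24, Chs. 7–8].

- *Sudakov's inequality.* The set $T$ contains a Euclidean $r$-net of cardinality at most $\exp(C\mathsf w(T)^2/r^2)$.
- *Chevet's inequality.* If $\Gamma$ has independent standard Gaussian entries, then
$$\mathbb E\sup_{u\in T,z\in T'}\langle u,\Gamma z\rangle\le C\big(\mathsf w(T)\operatorname{rad}(T')+\mathsf w(T')\operatorname{rad}(T)\big).$$

We also use $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt d+\sqrt n$ for a $d\times n$ matrix of this kind.

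### B.1 Proof of Theorem 2

The hard function is a random linear map, restricted to a typical subset of the cube. Set
$$C_0=10^4,\qquad C_1=128C_0^2,\qquad\alpha=\frac G{16C_0\mu}=\frac d{32C_0G_*},\qquad n=\Big\lfloor\frac{10^{-6}d}{\varepsilon^2}\Big\rfloor.$$
The constant $C$ in the statement is $C_1$, and we abbreviate $\bar s=\bar s(C_1\mu R)\le3d$. We take the constant $c$ in the statement small enough, and in particular at most $10^{-3}$, so that $n\ge d$.

**A net of the dual ball.** We claim that $B_*$ has a Euclidean $r$-net $U\subset B_*$ with
$$r\le CG/\sqrt{\bar s},\qquad\mathbb E\|g\|_U\le\frac G{C_1\mu R}=\frac\alpha{8C_0R}. \tag{7}$$
If $\bar s>2$, Sudakov's inequality and $\mathsf w(B_*)=G$ give a net at this scale with $\log|U|\le\bar s/2$. Then $\log(e|U|)<\bar s$, and the second bound follows from the definition of $\bar s$. If $\bar s\le2$, take $U=\{0\}$ and use $\operatorname{rad}(B_*)\le\sqrt{\pi/2}\,G$.

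Let $T=\{u\in2B_*:\|u\|_2\le r\}$. Since $B_*\subseteq U+T$,
$$\|v\|\le\|v\|_U+\sup_{u\in T}\langle u,v\rangle. \tag{8}$$

**The matrix.** Let $A$ be a $d\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\mathcal Z$ be the set of vectors in $\{0,\pm2\}^n$ with at most $2K$ nonzero entries. Then $\operatorname{rad}(\mathcal Z)\le\sqrt{8K}$, $\mathsf w(\mathcal Z)\le4K\sqrt{2\log(2n)}$ and $\mathsf w(T)\le2G$. Chevet's inequality gives
$$\mathbb E\sup_{u\in T,z\in\mathcal Z}\langle u,Az\rangle\le CG\left(\sqrt{\frac Kn}+K\sqrt{\frac{\log(2n)}{n\bar s}}\right)\le\frac\alpha{16R}.$$
For the last step, (4) and $\bar s\le3d$ bound each term in parentheses by $C\sqrt c/(\mu R)$, and we choose $c$ small.

Let $\Omega$ be the set of $x\in\{\pm1\}^n$ that satisfy
$$\frac d2\le\|Ax\|_2^2\le2d,\qquad\|Ax\|\le C_0G,\qquad\|Ax\|_*\le C_0G_*,\qquad\|Ax\|_U\le\frac\alpha{8R}.$$
For fixed $x$, the vector $Ax$ is standard Gaussian. By (7) and the inequalities of Chebyshev and Markov, $\mathbb P_A(x\notin\Omega)\le8/d+3/C_0\le10^{-3}$.

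Let $X$ be uniform on the cube. By Markov's inequality, and Chebyshev's for the Frobenius norm, the following four events fail with probabilities at most $1/10$, $1/4$, $1/4$ and $1/4$ over $A$:
$$\mathbb P_X(X\in\Omega)\ge0.99,\qquad\|A\|_{\rm op}\le8,\qquad\|A\|_F^2\le2d,\qquad\sup_{u\in T,z\in\mathcal Z}\langle u,Az\rangle\le\frac\alpha{4R}.$$
Fix a matrix $A$ for which all four hold.

**The function.** Let $\Pi(y)$ be a point of $\Omega$ nearest to $y$ in Hamming distance, and define $f(y)=A\Pi(y)$. Its range has diameter at most $D:=2C_0G$, and $D/(C_1\mu)=\alpha/4$.

Suppose $x\in\Omega$ and $d_{\rm ham}(x,y)\le K$. Then $f(x)=Ax$ and $\Pi(y)-x\in\mathcal Z$. By (8),
$$\|f(y)-f(x)\|\le2\cdot\frac\alpha{8R}+\frac\alpha{4R}=\frac\alpha{2R}.$$
Hence $R\,\omega_f(x;K)+D/(C_1\mu)\le\alpha$ on $\Omega$. It remains to rule out an $(\varepsilon,\delta)$-DP mechanism with $\mathbb P(\|M(x)-Ax\|\le\alpha)\ge0.99$ for all $x\in\Omega$. Suppose that one exists.

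**Accuracy forces correlation.** Let $Y$ be a point of the finite set $A\Omega$ nearest to $M(X)$ in the norm $\|\cdot\|$, with ties broken in a fixed order. Always $\|Y\|_2\le\sqrt{2d}$.

With probability at least $0.98$, we have $X\in\Omega$ and $\|Y-AX\|\le2\alpha$. On this event,
$$\langle Y,AX\rangle\ge\frac d2-2\alpha C_0G_*\ge\frac{3d}8.$$
On its complement we use Cauchy–Schwarz and $\mathbb E\|AX\|_2^2=\|A\|_F^2\le2d$. Together these give
$$\mathbb E\langle Y,AX\rangle\ge0.98\cdot\frac{3d}8-2d\sqrt{0.02}>0.08d. \tag{9}$$

**Privacy limits correlation.** Fix $i$, and let $P_\pm$ be the mass function of $Y$ given $X_i=\pm1$. Define
$$\Delta=(P_+-e^\varepsilon P_-)_++(P_--e^\varepsilon P_+)_+.$$
Averaging the privacy inequality over the other coordinates gives $\sum_y\Delta(y)\le2\delta$. Pointwise, $\Delta\le P_++P_-$ and
$$|P_+-P_-|\le(e^\varepsilon-1)\min(P_+,P_-)+\Delta\le\varepsilon(P_++P_-)+\Delta.$$
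It follows that
$$\mathbb E\big(\mathbb E[X_i\mid Y]\big)^2=\frac12\sum_y\frac{(P_+-P_-)^2}{P_++P_-}\le2\varepsilon^2+2\delta\le4\varepsilon^2.$$
Summing over $i$ and applying Cauchy–Schwarz,
$$\mathbb E\langle Y,AX\rangle=\mathbb E\big\langle Y,A\,\mathbb E[X\mid Y]\big\rangle\le\sqrt{2d}\cdot8\cdot2\varepsilon\sqrt n\le0.023d.$$
This contradicts (9). $\square$

## C Proofs of Section 4 (applications)

We use the fact that a subset of the unit ball of a $k$-dimensional normed space contains a $\gamma$-net of size at most $(1+2/\gamma)^k$.

### C.1 Proof of Proposition 4.1

Let $J=1+\lceil\log_2d\rceil$. For each nonempty $S$, choose a $\rho/(2D)$-net of the unit vectors supported on $S$. Let $\mathcal F_j$ consist of the corresponding linear functionals, over all $S$ with $|S|\le2^{j-1}$. Then $\log|\mathcal F_j|\le2^{j-1}\log(10dD/\rho)$. Apply Theorem 1 with accuracy $\rho/2$.

Given $S$, take the least $j$ with $|S|\le2^{j-1}$, so that $2^{j-1}\le2|S|$. Since $\|M(x)-f(x)\|_2\le D$, some net vector $u$ supported on $S$ satisfies
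$$\|M(x)_S-f_S(x)\|_2\le\langle u,M(x)-f(x)\rangle+\rho/2\le\omega_{f_S}(x;K_j)+\rho.$$
The test $t\mapsto\|t_S-f_S(x)\|_2$ in $\mathcal F_0$ gives the same bound at radius $K_0$. This proves the upper bound.

For the lower bound, use the norm $\|v\|=\max_{|S|=k}\|v_S\|_2$, which satisfies $\|v\|\le\|v\|_2\le\sqrt d\,\|v\|$. A guarantee for all sets of size $k$ implies the corresponding guarantee in this norm.

We have $c\sqrt k\le G\le C\sqrt{k\log(ed)}$. Splitting $g$ into $\lceil d/k\rceil$ blocks of size at most $k$ gives $G_*\le2d/\sqrt k$. Hence $\mu\le C\sqrt{\log(ed)}$. For constant $R$, (5) gives $\bar s(C\mu R)=\Omega(k/\log(ed))$, and Theorem 2 completes the proof. $\square$

### C.2 Proof of Proposition 4.2

Take a $\rho/(4D)$-net of the unit sphere in $\mathbb R^m$. Let $\mathcal F_1$ contain the tests $t\mapsto u_0^\top tv_0$ for all net points $u_0,v_0$. Then $\log(e|\mathcal F_1|)\le CmH$. Apply Theorem 1 with $d=m^2$, $J=1$ and accuracy $\rho/2$.

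For unit vectors $u,v$, let $u_0,v_0$ be their nearest net points. Every $y$ has $\|M(x)-f(y)\|_{\rm op}\le D$, so
$$u^\top(M(x)-f(y))v\le u_0^\top(M(x)-f(y))v_0+\rho/2.$$
The infimum of the right side over $d_{\rm ham}(x,y)\le K$ is at most $\rho$. This proves the upper bound.

For the spectral norm, $c\sqrt m\le G\le2\sqrt m$ and $G_*\le\sqrt m\,\mathbb E\|g\|_F\le m^{3/2}$. Thus $\mu\le4$. For constant $R$, (5) gives $\bar s(C\mu R)=\Omega(m)$, and Theorem 2 gives the lower bound. $\square$

### C.3 Proof of Proposition 4.3

Let $\sigma_1(v)\ge\dots\ge\sigma_m(v)$ be the absolute coordinates or the singular values of $v$. The norm is monotone in these values. Averaging over permutations gives the first inequality below. Pairing $u$ with an element that has $i$ unit values gives the second:
$$\|v\|\ge\frac{\Phi(i)}i\sum_{l\le i}\sigma_l(v),\qquad\sum_{l\le i}\sigma_l(u)\le\Phi(i)\|u\|_*. \tag{10}$$
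Also $\|v\|\le\Phi(m)\sigma_1(v)$, and the first inequality with $i=m$ gives $\|u\|_*\le m\sigma_1(u)/\Phi(m)$.

In both cases $\mathbb E\sigma_1(g)\le C\sqrt q$ and $mq\le d\ell$. Using $GG_*\ge d/2$ for the second bound, we conclude that
$$\mu\le C\ell,\qquad G\ge c\sqrt q\,\Phi(m)/\ell. \tag{11}$$

**The bound on $s$.** For each $i$, there is a set $\mathcal P_i$ of at most $e^{Ciq}$ elements, each with $i$ unit values and the rest zero, such that
$$\max_{P\in\mathcal P_i}\langle P,v\rangle\ge\frac12\sum_{l\le i}\sigma_l(v)\quad\text{for all }v.$$
For vectors, take all $i$-sparse sign vectors. For matrices, take the products $Q_0Q_0'^\top$, where $Q_0,Q_0'$ range over a $1/4$-net, in operator norm, of the $m\times i$ matrices with orthonormal columns. The maximizing product $QQ'^\top$ differs from one of these by a sum of two matrices, each of rank at most $i$ and operator norm at most $1/4$. Each of the two has inner product at most $\frac14\sum_{l\le i}\sigma_l(v)$ with $v$.

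Let $k=k(R)$ and $U=\bigcup_{i\le k}\frac{\Phi(i)}i\mathcal P_i$. By (10), $U\subset B_*$. Moreover $\log(e|U|)\le Ckq$, and $\Phi(i)\sigma_i(v)\le2\|v\|_U$ for $i\le k$. For $i>k$,
$$\Phi(i)\sigma_i(v)\le R\,\Phi(k)\sigma_k(v)\le2R\|v\|_U.$$
Splitting the values of $v$ into dyadic blocks gives
$$\|v\|\le\sum_{i=1,2,4,\ldots\le m}\Phi(i)\sigma_i(v)\le CR\ell\,\|v\|_U.$$

**The bound on $\bar s$.** Let $U$ attain $\bar s=\bar s(R)$. By (10), every $u\in U$ has $\|u\|_2\le\Phi(m)$. Thus $G/R\le C\Phi(m)\sqrt{\bar s}$, and (11) gives
$$q\le C(R\ell)^2\bar s. \tag{12}$$
For $1\le k\le m$, split each $u\in U$ into its $k$ largest values and a remainder. By (10), the values of the first part sum to at most $\Phi(k)$. The remainder has squared Euclidean norm at most $\sigma_k(u)\sum_l\sigma_l(u)\le\Phi(m)^2/k$. Hence
$$\frac GR\le\mathbb E\|g\|_U\le C\sqrt q\,\Phi(k)+C\Phi(m)\sqrt{\bar s/k}.$$
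Choose $k=\min\{m,\lceil C'(R\ell)^2\bar s/q\rceil\}$, with $C'$ a large constant. If $k<m$, then (11) makes the last term at most $G/(2R)$, and therefore $\Phi(k)\ge\Phi(m)/(CR\ell)$. The same conclusion is immediate if $k=m$.

So $k(CR\ell)\le k$. By (12), $qk\le C(R\ell)^2\bar s$, which is the stated bound. $\square$
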